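# A SHORT PROOF OF THE ASYMPTOTIC AND ROBUSTNESS PROPERTIES OF DIFFERENCE-BASED M-ESTIMATORS OF ERROR SCALE

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

## ABSTRACT

Ghement, Ruiz and Zamar studied M-estimators of error scale built from consecutive differences in fixed-design regression with contaminated, independent errors. For a Lipschitz regression curve and a smooth, bounded, monotone score, they proved consistency and asymptotic normality and found the maxbias and the breakdown point. We give a short proof of all four theorems under the original assumptions. It rests on one observation: the sign of the estimating function at a deterministic point tells us on which side of that point the scale lies. Asymptotic normality then reduces to Lindeberg's theorem for bounded independent variables, and consistency is a corollary. The maxbias is read off from the two envelopes of the expected estimating function. This last argument needs no smoothness, so it also covers estimators based on quantiles of the absolute differences.

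KEYWORDS AND PHRASES: Asymptotic normality, breakdown point, consecutive differences, maxbias, M-scale, monotone estimating function, nonparametric regression.

## 1. Introduction

A robust fit of a regression curve requires a measure of error spread that resists outliers, preferably one that is available before the curve is fitted. Differences of neighbouring responses serve this purpose because they nearly cancel the curve. Rice (1984) used their mean square, and Boente, Fraiman and Meloche (1997) used their median absolute value. Ghement, Ruiz and Zamar (2006, 2008), hereafter GRZ, placed both proposals in a family of M-estimators. For smooth bounded scores, they proved four theorems, on consistency, asymptotic normality, maxbias and breakdown point. Boente, Ruiz and Zamar (2010) later treated local versions for heteroscedastic errors, and Cunen and Hjort (2026) studied quantiles of absolute differences by means of empirical and quantile processes.

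The proofs of GRZ use seven lemmas. (Our numbering and comparisons refer to the 2006 report.) Consistency is proved first, and the estimating equation is then linearized at a random intermediate point. This calls for a weak law and a central limit theorem for dependent variables, uniform control of a derivative, and a variance calculation for a nonstationary sequence. The extreme values of the scale functional are found by following the roots along sequences of contaminations, with separate arguments by contradiction in the breakdown cases.

In this paper, we prove the same four theorems, under the same assumptions, by looking only at the sign of the estimating function. We need no preliminary consistency, no expansion at a random point, no uniform convergence and no convergence of roots. Nor do we quote any limit theorem for dependent variables. Apart from bounded convergence and Slutsky's theorem, the only outside result is Lindeberg's theorem.

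The devices are classical, and our contribution is the short argument obtained by combining them. Inverting a monotone estimating function is the method of Huber (1964) for location with independent data. Cutting a dependent sum into independent blocks goes back to Bernstein (1927) and Hoeffding and Robbins (1948). For the bias of M-scales under contamination at zero and at infinity, see Martin and Zamar (1989). The extremal contaminations we use are those of GRZ, and the one inequality we need is the one-dimensional case of Anderson (1955). Breakdown calculations for scales of differences, including the role of the constant 3/4, appear earlier in Rousseeuw and Croux (1993) and Croux, Rousseeuw and Hössjer (1994).

Sections 2 to 4 describe the model, the estimator and its functional. Section 5 states the asymptotic results and Section 6 the robustness results. Section 7 concludes. The proofs are in the Appendix.

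## 2. Nonparametric Regression Model

We observe

$$Y_i=g(x_i)+U_i,\qquad i=1,\dots,n,$$

at fixed design points $x_i$. The errors $U_i$ are independent, with a common distribution $G$ in

$$\mathcal F_\epsilon=\{(1-\epsilon)F+\epsilon H:\ H\text{ absolutely continuous}\},\qquad 0\le\epsilon\le 1/2 .$$

Here $F(y)=F_0(y/\sigma)$, and $F_0$ has a strictly positive, symmetric, unimodal density $f_0$. The parameter of interest is $\sigma>0$. Every $G\in\mathcal F_\epsilon$ has a strictly positive density, and hence so does each difference $D_i=U_{i+1}-U_i$.

## 3. M-Estimator of Error Scale

Let $\chi$ be a score function, and let $a>0$ and $b\in(0,1)$. With $m=n-1$, put

$$S_n(s)=\frac1m\sum_{i=1}^m\chi\Big(\frac{Y_{i+1}-Y_i}{as}\Big)-b,\qquad \widehat\sigma_n=\inf\{s>0:S_n(s)\le0\}.$$

The constants are calibrated so that, for independent $Z_1,Z_2$ with distribution $F_0$,

$$E\,\chi\big((Z_2-Z_1)/a\big)=b. \tag{1}$$

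GRZ also impose $E\chi(Z_1)=b$, which we shall not need.

Throughout, the score satisfies the following condition.

**(A0)** There is a random variable $T$ with values in $(0,\infty)$ such that $\chi(x)=P(T<|x|)$ for all $x$.

This is the familiar representation of a bounded monotone score as a mixture of indicators. We take $T$ to be independent of all other variables.

EXAMPLE 1. *If $\chi$ is even and continuous, and is nondecreasing on $[0,\infty)$ with $\chi(0)=0$ and $\chi(\infty)=1$, let $T$ have distribution function $\chi$ on $[0,\infty)$. This covers the bisquare score recommended by GRZ.*

EXAMPLE 2. *A constant $T$ gives an indicator score, and $\widehat\sigma_n$ is then a multiple of a $(1-b)$-quantile of the $|Y_{i+1}-Y_i|$. The choice $b=1/2$ gives the estimator of Boente, Fraiman and Meloche (1997), and $b=3/4$ gives the lower quartile version considered by GRZ.*

## 4. M-Scale Functional

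For a random variable $X$ and $s>0$, write

$$\rho_X(s)=E\,\chi\Big(\frac X{as}\Big)=P(|X|>asT).$$

The population counterparts of $S_n$ and $\widehat\sigma_n$ are

$$\lambda_G(s)=\rho_{D_1}(s)-b,\qquad \sigma(G)=\inf\{s>0:\lambda_G(s)\le0\}.$$

All our proofs start from the following sign test.

LEMMA 1. *Assume (A0). If $X$ has a strictly positive density, then $\rho_X$ is continuous and strictly decreasing, with limits $1$ at $0$ and $0$ at $\infty$. For $G\in\mathcal F_\epsilon$, the value $\sigma(G)$ is the unique zero of $\lambda_G$, and for every $s>0$,*

$$\sigma(G)\le s\iff\lambda_G(s)\le0,\qquad \sigma(G)\ge s\iff\lambda_G(s)\ge0. \tag{2}$$

*Moreover, for every sample and every $s>0$,*

$$\widehat\sigma_n\le s\iff S_n(s)\le0. \tag{3}$$

In particular, (1) gives $\sigma(F)=\sigma$.

## 5. Asymptotics

The assumptions of GRZ are as follows.

**(A1)** The function $g$ is Lipschitz on $[0,1]$, with constant $C_g$.

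**(A2)** The design satisfies $0\le x_1\le\dots\le x_n\le1$ and $\max_i(x_{i+1}-x_i)=O(1/n)$.

**(A3)** The score $\chi$ is even and twice continuously differentiable, with $\chi(0)=0$. For some $c\in(0,\infty)$, it is strictly increasing on $(0,c)$ and equals $1$ on $[c,\infty)$.

By Example 1, (A3) implies (A0).

THEOREM 1. *Under (A1)–(A3), $\widehat\sigma_n\xrightarrow{P}\sigma(G)$ for every $G\in\mathcal F_\epsilon$.*

THEOREM 2. *Assume (A1)–(A3) and let $G\in\mathcal F_\epsilon$. With $X_i=D_i/(a\sigma(G))$, define*

$$V_1=\operatorname{Var}\chi(X_1),\qquad V_2=2\operatorname{Cov}\big(\chi(X_1),\chi(X_2)\big),\qquad V_3=\frac{E[X_1\chi'(X_1)]}{\sigma(G)}.$$

*Then $V(G)=(V_1+V_2)/V_3^2$ is finite and strictly positive, and*

$$\sqrt n\,\big(\widehat\sigma_n-\sigma(G)\big)\xrightarrow{d}N\big(0,V(G)\big).$$

REMARK 1. *The proof uses only one continuous derivative of $\chi$. It uses (A1) and (A2) only through $\sum_i|g(x_{i+1})-g(x_i)|=o(\sqrt n)$. Both theorems therefore hold for any $g$ of bounded variation and any ordered design.*

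## 6. Robustness Properties

Since $\sigma(G)$ is scale equivariant, we take $\sigma=1$ in this section.

### 6.1. Generalized Asymptotic Bias

Let $L_1$ on $(0,1]$ and $L_2$ on $[1,\infty)$ be nonnegative, continuous and monotone, with $L_1(1)=L_2(1)=0$. Suppose that they tend to infinity at $0$ and at $\infty$ respectively, and set $L_1(0)=L_2(\infty)=\infty$. The generalized bias at $G$ is $L_1(\sigma(G))$ if $\sigma(G)\le1$, and $L_2(\sigma(G))$ otherwise. The *maxbias* $\overline B_g(\epsilon)$ is its supremum over $\mathcal F_\epsilon$.

Let $S^-(\epsilon)$ and $S^+(\epsilon)$ be the infimum and supremum of $\sigma(G)$ over $\mathcal F_\epsilon$. Since $F_0\in\mathcal F_\epsilon$ and $\sigma(F_0)=1$, we have $S^-(\epsilon)\le1\le S^+(\epsilon)$. The continuity and monotonicity of $L_1$ and $L_2$ then give

$$\overline B_g(\epsilon)=\max\big\{L_1(S^-(\epsilon)),\,L_2(S^+(\epsilon))\big\}. \tag{4}$$

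The two extremes are determined by the functions

$$\begin{aligned}
\lambda_+(s)&=(1-\epsilon)^2\rho_{Z_2-Z_1}(s)+\epsilon(2-\epsilon)-b,\\
\lambda_-(s)&=(1-\epsilon)^2\rho_{Z_2-Z_1}(s)+2\epsilon(1-\epsilon)\rho_{Z_1}(s)-b.
\end{aligned}$$

The next result contains Propositions 1 and 2 of GRZ.

PROPOSITION 1. *Assume (A0) and let $\epsilon\in(0,1/2]$.*

*(i) If $\epsilon(2-\epsilon)<b$, then $\lambda_+$ has a unique zero $s^+(\epsilon)$, and $S^+(\epsilon)=s^+(\epsilon)$. Otherwise $S^+(\epsilon)=\infty$.*

*(ii) If $1-\epsilon^2>b$, then $\lambda_-$ has a unique zero $s^-(\epsilon)$, and $S^-(\epsilon)=s^-(\epsilon)$. Otherwise $S^-(\epsilon)=0$.*

### 6.2. Breakdown Point Considerations

The *asymptotic breakdown point* is $\epsilon^*=\inf\{\epsilon\in(0,1/2]:\overline B_g(\epsilon)=\infty\}$. Put

$$\epsilon_b=\min\big\{1-\sqrt{1-b},\ \sqrt{1-b}\big\}.$$

THEOREM 3. *Assume (1) and (A0); in particular, $\chi$ may be any score satisfying (A3). For $\epsilon\in(0,1/2]$,*

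$$\overline B_g(\epsilon)=\begin{cases}\max\{L_1(s^-(\epsilon)),\,L_2(s^+(\epsilon))\}&\text{if }\epsilon<\epsilon_b,\\ \infty&\text{if }\epsilon\ge\epsilon_b.\end{cases}$$

THEOREM 4. *Under the same assumptions, $\epsilon^*=\epsilon_b$. That is, $\epsilon^*=1-\sqrt{1-b}$ for $b\le3/4$ and $\epsilon^*=\sqrt{1-b}$ for $b\ge3/4$. The largest value is $1/2$, attained only at $b=3/4$.*

REMARK 2. *For the median and the lower quartile in Example 2, Theorem 4 gives exactly $1-1/\sqrt2$ and $1/2$. GRZ conjectured these values in approximate form. They were already known for quantiles of all pairwise distances, which have the same functionals (see Rousseeuw and Croux, 1993). The Appendix also checks that Theorem 1 holds with (A0) in place of (A3), so $\sigma(G)$ is the limit of these estimators too.*

## 7. Concluding Remarks

The four theorems of GRZ come from one sign test, used twice. Applied to $S_n$ at $\sigma(G)+t/\sqrt n$, it gives the limiting distribution function of the estimator directly. Applied to all the $\lambda_G$ at once, it replaces an optimization of roots by an optimization of expectations, which can be done term by term. Smoothness of the score enters only in the first use, and we make no claim of asymptotic normality for discontinuous scores.

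## Appendix

We use Lindeberg's theorem (Billingsley, 1995, Theorem 27.2) in its bounded form. *If each row of a triangular array consists of independent centred variables, bounded in absolute value by constants $c_n\to0$, and the variances of the row sums tend to $v>0$, then the row sums converge in distribution to $N(0,v)$.*

**Proof of Lemma 1:**

For each fixed $r>0$, the function $s\mapsto P(|X|>asr)$ is continuous and strictly decreasing from $1$ to $0$. Averaging over $r=T$ preserves these properties, by bounded convergence. Taking $X=D_1$ shows that $\lambda_G$ has a unique zero and gives (2).

By (A0), $S_n$ is nonincreasing and right-continuous, so $\{s>0:S_n(s)\le0\}=[\widehat\sigma_n,\infty)\cap(0,\infty)$. This is (3). ∎

**Proof of Theorems 1 and 2:**

We first check the constants. The function $x\chi'(x)$ is continuous, bounded, nonnegative and not identically zero, and $X_1$ has a strictly positive density. Hence $0<V_3<\infty$, and differentiation under the expectation gives $\lambda_G'(\sigma(G))=-V_3$. Also $V_1>0$, because $\chi$ is continuous and not constant. Given $U_2$, the variables $\chi(X_1)$ and $\chi(X_2)$ are independent and, as $\chi$ is even, identically distributed. Hence $V_2=2\operatorname{Var}E[\chi(X_1)\mid U_2]\ge0$.

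Fix $t\in\mathbb R$ and let $s_n=\sigma(G)+t/\sqrt n$, which is positive for large $n$. Put $\xi_i=\chi(D_i/(as_n))-\rho_{D_1}(s_n)$. Replacing each $Y_{i+1}-Y_i$ by $D_i$ changes $mS_n(s_n)$ by at most

$$\frac{\|\chi'\|_\infty}{as_n}\sum_{i=1}^m|g(x_{i+1})-g(x_i)|\le\frac{\|\chi'\|_\infty C_g}{as_n}=O(1).$$

Since $\lambda_G(\sigma(G))=0$, we have $\sqrt m\,\lambda_G(s_n)\to-tV_3$. Therefore

$$\sqrt m\,S_n(s_n)=\frac1{\sqrt m}\sum_{i=1}^m\xi_i-tV_3+o(1). \tag{5}$$

The $\xi_i$ are centred and bounded by $1$, and $\xi_i$ depends only on $(U_i,U_{i+1})$. Let $k=\lceil m^{1/4}\rceil$ and $q=\lfloor m/k\rfloor$. Leaving out every $k$th term produces the blocks

$$B_j=\xi_{(j-1)k+1}+\dots+\xi_{jk-1},\qquad j=1,\dots,q.$$

These involve disjoint sets of errors, so they are independent and identically distributed. At most $q+k$ terms lie outside the blocks, and each is correlated with at most two others. Their sum thus has variance at most $3(q+k)=o(m)$ and is negligible in (5).

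We have $|B_j|/\sqrt m\le k/\sqrt m\to0$. Since $qk/m\to1$, $k\to\infty$ and $s_n\to\sigma(G)$, bounded convergence gives

$$\frac qm\operatorname{Var}B_1=\frac qm\big[(k-1)E\xi_1^2+2(k-2)E\xi_1\xi_2\big]\longrightarrow V_1+V_2 .$$

By Lindeberg's theorem and (5), $\sqrt m\,S_n(s_n)\xrightarrow{d}N(-tV_3,\,V_1+V_2)$. The sign test (3) now yields

$$P\big(\sqrt n(\widehat\sigma_n-\sigma(G))\le t\big)=P\big(S_n(s_n)\le0\big)\longrightarrow\Phi\Big(\frac{tV_3}{\sqrt{V_1+V_2}}\Big),$$

where $\Phi$ is the standard normal distribution function. This proves Theorem 2. It also gives $\widehat\sigma_n-\sigma(G)=O_P(n^{-1/2})$, and hence Theorem 1. ∎

**Proof of Proposition 1:**

Let $G=(1-\epsilon)F_0+\epsilon H$. Let $W_1,W_2$ have distribution $H$, with $Z_1,Z_2,W_1,W_2$ independent. Expanding the product measure $G\times G$ gives

$$\lambda_G=(1-\epsilon)^2\rho_{Z_2-Z_1}+2\epsilon(1-\epsilon)\rho_{Z_1-W_1}+\epsilon^2\rho_{W_2-W_1}-b .$$

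The two terms that depend on $H$ satisfy

$$\rho_{Z_1}\le\rho_{Z_1-W_1}\le1,\qquad 0\le\rho_{W_2-W_1}\le1. \tag{6}$$

Only the first inequality needs a reason. For $r>0$, the function $w\mapsto P(|Z_1-w|\le r)$ is even and absolutely continuous, and its derivative is $f_0(w+r)-f_0(w-r)\le0$ for almost every $w>0$. It is therefore largest at $w=0$. Now condition on $w=W_1$ and $r=asT$.

Take $W_i=\tau N_i$, with $N_i$ standard normal, and fix $s$. By bounded convergence, both upper bounds in (6) are approached as $\tau\to\infty$. Both lower bounds are approached as $\tau\to0$, because $T>0$ and $P(|Z_1|=asT)=0$. Hence

$$\sup_{G\in\mathcal F_\epsilon}\lambda_G(s)=\lambda_+(s),\qquad\inf_{G\in\mathcal F_\epsilon}\lambda_G(s)=\lambda_-(s).$$

Applying the sign test (2) to all $G$ at once, we obtain

$$S^+(\epsilon)\le s\iff\lambda_+(s)\le0,\qquad S^-(\epsilon)\ge s\iff\lambda_-(s)\ge0. \tag{7}$$

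By Lemma 1, $\lambda_+$ decreases continuously and strictly from $1-b$ to $\epsilon(2-\epsilon)-b$. If the latter limit is negative, then $\lambda_+$ has a unique zero, which equals $S^+(\epsilon)$ by (7). Otherwise $\lambda_+>0$ everywhere, and (7) gives $S^+(\epsilon)=\infty$.

Likewise, $\lambda_-$ decreases continuously and strictly from $1-\epsilon^2-b$ to $-b$. If the former limit is positive, then $\lambda_-$ has a unique zero, which equals $S^-(\epsilon)$. Otherwise $\lambda_-<0$ everywhere, and $S^-(\epsilon)=0$. ∎

**Proof of Theorems 3 and 4:**

The two conditions in Proposition 1 read $\epsilon<1-\sqrt{1-b}$ and $\epsilon<\sqrt{1-b}$. Both hold exactly when $\epsilon<\epsilon_b$, so (4) gives Theorem 3. The two thresholds are positive and sum to $1$. Thus $0<\epsilon_b\le1/2$, with equality only when $\sqrt{1-b}=1/2$, and Theorem 4 follows. ∎

**Proof of the last claim in Remark 2:**

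This is not needed for Theorems 1–4. Assume (A0)–(A2) and fix $s>0$. The summands of $S_n(s)$ lie in $[0,1]$ and only neighbours are correlated, so $\operatorname{Var}S_n(s)\le3/m$. The map $d\mapsto P(|D_1+d|>asT)$ is continuous and $\max_i|g(x_{i+1})-g(x_i)|\to0$, so $ES_n(s)\to\lambda_G(s)$. Hence $S_n(s)\xrightarrow{P}\lambda_G(s)$. By Lemma 1, $P(\widehat\sigma_n\le s)$ tends to $1$ for $s>\sigma(G)$ and to $0$ for $s<\sigma(G)$. ∎
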